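# The Cost of Cluster-Size Weights in the Density-Weighted Nyström Method

Claude

*Autonomous unpublished manuscript*

The density-weighted Nyström method of Zhang and Kwok approximates a kernel eigensystem from $m$ landmark points, each weighted by the share of the data nearest to it. We ask how accurate this weighting can be when the landmarks are placed as well as possible. For gaussian data, and more generally for bounded data with gaussian noise, the answer is that the line is harder than the plane. In every dimension $d\ge2$, suitable landmarks give error $O(e^{-m^c})$ for the gaussian kernel. For Matérn kernels they match the best rate attainable with free weights, up to logarithms. In dimension one the method saturates. The best error is $m^{-4+o(1)}$ for every sufficiently smooth Matérn kernel, and it remains polynomial for the gaussian kernel.

## 1 Introduction

Kernel principal component analysis (KPCA) rests on the eigenproblem

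$$\int k(x,y)\phi(y)p(y)\,dy=\lambda\phi(x),\tag{1.1}$$

where $p$ is the density of the data. Zhang and Kwok (2009) discretize it on the centers of a $k$-means clustering and use the cluster sizes as weights. Such weights are cheap, since they require only a count of nearest neighbors. They are also rigid: once the landmarks are placed, nothing is left to adjust.

The known guarantees for these weights come from quantization. The matrix bounds of Zhang and Kwok (2009, 2010) are of first order in the cluster radius. When each landmark is the centroid of its cluster, the first-order term cancels, and optimal $k$-means centers integrate smooth functions with error $O(m^{-2/d})$ (Pagès, 1998; Graf & Luschgy, 2000). Lemaire, Montes, and Pagès (2020) expand this error on the line and for product grids. On the line they reach $O(m^{-2-\beta})$ for $\beta<1$ by extrapolation, which introduces negative weights. Leluc, Portier, Segers, and Zhuman (2023) obtain $O(m^{-1/2-1/d})$ from random nodes and modified nearest-neighbor weights. None of these rates improves when the kernel becomes very smooth.

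Is this a limitation of the landmarks that have been tried, or of the weights themselves? To our knowledge the question has not been studied. The opening example of Zhang and Kwok, with $p$ standard normal and $k(x,y)=e^{-|x-y|^2}$, illustrates the answer. Let $\mathcal E_m$ be the smallest error attainable with $m$ landmarks and cluster-size weights. We prove that

$$m^{-4.5-o(1)}\le\mathcal E_m\le m^{-4+o(1)}\quad\text{on the line},\qquad \mathcal E_m\le Ce^{-m^c}\quad\text{in the plane}.$$

The difference comes from the shape of the clusters. On the line, the leading error cancels only if the clusters grow rapidly toward the tails, which leaves the tails unresolved. In higher dimensions it can be canceled by flattening the clusters along the level sets of $p$.

Section 2 fixes the setting, and section 3 states the main result. Section 4 describes the choice of landmarks and the obstruction on the line. Section 5 applies the results to KPCA, section 6 discusses related work and limitations, and section 7 concludes. Proofs are in the appendices.

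## 2 The Density-Weighted Nyström Method

Let $\mu=p\,dx$. For a finite set $Z\subset\mathbb R^d$, let $z(x)$ be the point of $Z$ nearest to $x$, and put $r(x)=x-z(x)$. The cluster of $z_j\in Z$ is its Voronoi cell $V_j$. We do not require $z_j$ to be the centroid of $V_j$. Define

$$\nu_Z=\sum_j\mu(V_j)\delta_{z_j},\qquad e_Z(f)=\nu_Z(f)-\mu(f)=\int\big(f(z(x))-f(x)\big)p(x)\,dx.$$

Let $\mathcal H$ be the reproducing kernel Hilbert space (RKHS) of $k$. For a measure $\nu$, let $\mathcal K_\nu h=\int k(\cdot,y)h(y)\,d\nu(y)$ on $\mathcal H$. Equation 1.1 is the eigenproblem of $\mathcal K_\mu$, and the weighted Nyström method solves that of $\mathcal K_{\nu_Z}$. At the landmarks, the latter is the eigenproblem of the matrix $[k(z_i,z_j)\mu(V_j)]$. Elsewhere it is the Nyström extension. We measure the error by

$$\mathcal E(Z)=\|\mathcal K_{\nu_Z}-\mathcal K_\mu\|=\sup_{\|h\|_{\mathcal H}\le1}|e_Z(h^2)|,\qquad \mathcal E_m=\inf_{|Z|\le m}\mathcal E(Z).$$

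By standard perturbation theory, every eigenvalue is accurate to within $\mathcal E(Z)$. An eigenfunction with a simple eigenvalue is accurate to $O(\mathcal E(Z))$ in $\mathcal H$.

**Densities.** Throughout, $p$ is the density of a bounded random vector plus an independent $N(0,\Gamma)$ vector, with $\Gamma$ nonsingular. This covers gaussians and finite gaussian mixtures with a common covariance. We have

$$v(x):=-\nabla\log p(x)=\Gamma^{-1}x+v_0(x),\tag{2.1}$$

where $v_0$ is bounded and holomorphic on a strip $|\operatorname{Im}x|<c$. Indeed, $p(x)e^{x^T\Gamma^{-1}x/2}=\int e^{x\cdot y}d\pi(y)$ for a compactly supported positive measure $\pi$. For small $\xi$, the real part of this integral at $x+i\xi$ is at least half its value at $x$.

In particular, $p\le Ce^{-c|x|^2}$, and the derivatives of $v$ are bounded. In a ball of radius $O(R)$ about the origin, $p$ varies by a bounded factor over distances $O(1/R)$.

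**Kernels.** We consider the gaussian kernel $e^{-b|x-y|^2}$ and the Matérn kernels whose RKHS is the Sobolev space $H^s(\mathbb R^d)$, with integer $s>4+d/2$. Both are normalized by $k(x,x)=1$. Let $\mathcal G$ be the RKHS of $k^2$ in the first case and $H^s$ in the second. In both cases $\|h^2\|_{\mathcal G}\le C\|h\|_{\mathcal H}^2$, so

$$\mathcal E(Z)\le C\sup_{\|f\|_{\mathcal G}\le1}|e_Z(f)|.\tag{2.2}$$

Functions in the unit ball of $\mathcal G$ are uniformly bounded together with their first four derivatives.

The positive constants $c,C$ may depend on $d,p,k$ and may change from line to line. We write $\langle x\rangle=1+|x|$ and $A:B=\operatorname{tr}(A^TB)$.

## 3 The Best Attainable Accuracy

The following is the main result. Appendix F derives it from the propositions of section 4.

**Proposition 1.** *The following bounds hold for all large $m$.*

*(a) Let $d\ge2$. For the gaussian kernel,*

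$$\mathcal E_m\le Ce^{-m^c}.$$

*For the Matérn kernel,*

$$c\,m^{-s/d}\le\mathcal E_m\le m^{-s/d}(\log m)^C,$$

*and the lower bound holds even if the weights may be chosen freely.*

*(b) Let $d=1$ and $\Gamma=\sigma^2$. For the gaussian kernel,*

$$m^{-4-1/(2b\sigma^2)-o(1)}\le\mathcal E_m\le Cm^{-4}\log^2m.$$

*For the Matérn kernel, whatever the value of $s$,*

$$m^{-4-o(1)}\le\mathcal E_m\le Cm^{-4}\log^2m.$$

Thus for $s>8$, the method can converge faster in the plane than any choice of landmarks allows on the line.

## 4 Placing the Landmarks

**4.1 An Error Formula.** The usual way to remove the first-order error is to make each landmark a centroid. This is unnecessary. For every $Z$, the residual $r$ is the gradient of $|r|^2/2$, so the first-order term can be integrated by parts. Define

$$Lf=\Delta f-v\cdot\nabla f,\qquad M_f=\nabla^2f+(Lf)I.$$

Let $C_b^3$ denote the functions that are bounded and continuous together with their first three derivatives. The next result is proved in appendix A.

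**Proposition 2.** *For every finite $Z$ and $f\in C_b^3$,*

$$\Big|e_Z(f)-\frac12\int r^TM_f\,r\;p\,dx\Big|\le C\int|r(x)|^3\sup_{[x,z(x)]}|\nabla^3f|\;p\,dx.\tag{4.1}$$

*If $d\ge2$, then $|\nabla^3f|\le C|\nabla M_f|$ at every point.*

**4.2 Balanced Cluster Shapes.** The leading error in equation 4.1 depends on the local average of $rr^T$, which describes the size and shape of the clusters. Call a field $\Sigma(x)$ of positive definite matrices *balanced* if

$$\int\Sigma:M_f\;p\,dx=0\qquad\text{for all }f\in C_b^3.$$

Integration by parts turns the left side into $-\int F\cdot\nabla f\,p\,dx$, where

$$F=\nabla\operatorname{tr}\Sigma+\operatorname{div}\Sigma-\Sigma v.\tag{4.2}$$

On the line, balance means $2\Sigma'=v\Sigma$. Hence $\Sigma\propto p^{-1/2}$, which grows faster than exponentially. For the standard normal density in dimension $d\ge2$, on the other hand, direct substitution gives $F=0$ for

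$$\Sigma(x)=(|x|^2+d-1)I-xx^T.$$

These clusters have constant radial thickness, and their tangential width grows only linearly. Appendix B shows that polynomial growth is always possible when $d\ge2$.

**Proposition 3.** *If $d\ge2$, there is a smooth balanced field with*

$$\Sigma(x)\succeq c\langle x\rangle^{-C}I,\qquad|\Sigma(x)|+|\nabla\Sigma(x)|\le C\langle x\rangle^C.$$

**4.3 The Construction for $d\ge2$.** We realize $\Sigma$ by patches of rectangular lattices and leave the spacings adjustable, so that they can absorb the higher-order errors.

Let $R\ge2$ and $1/\omega\ge R$ be integers, and tile $\Omega=[-R,R]^d$ by closed cubes $W$ of side $\omega$. Put

$$\theta=R^{-a},\qquad\delta=\theta\omega,\qquad\eta=\theta^2\omega,$$

where $a$ is a large integer fixed in appendix C. Choose a basis $S_1,\dots,S_J$ of the symmetric matrices with every $S_j\succeq I$. Multiply the field of proposition 3 by a fixed power of $R$ so that $\Sigma\succeq I+\sum_jS_j$ on $\Omega$.

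**Algorithm 1: The landmark set $Z(u)$**

1. Divide each $W$ into cubes $Q$ of side $\delta$ with centers $x_Q$. Slice each $Q$ into $J+1$ congruent closed boxes $Q_0,\dots,Q_J$.
2. Given parameters $u_{Q,j}\in[-\frac12,\frac12]$ for $1\le j\le J$, set $S_{Q,j}=(1+u_{Q,j})S_j$. Also set $S_{Q,0}=\Sigma(x_Q)-\sum_jS_j$.
3. For each box $Q_j$, take the rectangular lattice with origin $x_Q$ whose axes are eigenvectors of $S_{Q,j}$, chosen independently of $u$. Along an eigenvector with eigenvalue $t$, the spacing is $\eta\sqrt{12t}$.
4. Keep the lattice points whose integer coordinates are at most $d/\theta$ in absolute value. Replace each by its nearest point in $Q_j$, and let $Z(u)$ be the set of all resulting points.

For a matrix field $M$, write $\|M\|_W=\sup_W(|M|+\omega|\nabla M|)$. Appendix C selects $u$ by a fixed point argument and proves the following.

**Proposition 4.** *Let $d\ge2$. Suppose that for every $f$ in the unit ball of $\mathcal G$ there are matrix polynomials $\Pi_W$ of degree at most $R^2$ with*

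$$\sum_W\mu(W)\|M_f-\Pi_W\|_W\le\rho.$$

*Then some $Z=Z(u)$ satisfies $|Z|\le R^C\omega^{-d}$ and*

$$\sup_{\|f\|_{\mathcal G}\le1}|e_Z(f)|\le\omega^2\rho+Ce^{-cR^2}.$$

**4.4 Saturation on the Line.** After rescaling, assume $\Gamma=1$. The relation $\Sigma\propto p^{-1/2}$ calls for landmarks with density proportional to $p^{1/4}$. This is the asymptotic point density for minimizing cubed distances, whereas $k$-means produces $p^{1/3}$ (Graf & Luschgy, 2000). Appendix D shows that this choice gains two orders.

**Proposition 5.** *Let $d=1$. For large $m$, there is a set $Z$ of at most $m$ points such that $|e_Z(f)|\le Cm^{-4}\log^2m$ whenever $f$ and its first four derivatives are bounded by $1$.*

With this density, the landmarks run out where $p\approx m^{-4}$. Appendix E shows that no other placement avoids a polynomial error, even for gaussian test functions.

**Proposition 6.** *Let $d=1$, $\Gamma=1$, and $\gamma>0$, and put $g_y(x)=e^{-\gamma(x-y)^2}$. There is a constant $C=C(p,\gamma)$ such that, for large $m$, every $Z$ with $|Z|\le m$ satisfies*

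$$\max_{|y|\le C\sqrt{\log m}}|e_Z(g_y)|\ge m^{-4-2/\gamma}e^{-C\sqrt{\log m}}.$$

## 5 Application in KPCA

In practice, $\mu(V_j)$ is replaced by the fraction of $n$ independent samples that fall in $V_j$. Call the resulting measure $\hat\nu_Z$. If $Z$ is fixed before sampling, $\mathcal K_{\hat\nu_Z}$ is an average of $n$ independent operators of Hilbert–Schmidt norm one, each with mean $\mathcal K_{\nu_Z}$. Jensen's inequality and a variance computation give

$$\mathcal E(Z)\le\mathbb E\|\mathcal K_{\hat\nu_Z}-\mathcal K_\mu\|\le\mathcal E(Z)+n^{-1/2}.$$

For the gaussian kernel and $d\ge2$, it follows that $(\log n)^C$ landmarks reach the $O(n^{-1/2})$ sampling error of full KPCA. The one-dimensional example of section 1 needs at least $n^{1/9-o(1)}$ landmarks.

One might suspect that the saturation affects only trailing eigenfunctions, or regions that contain almost no data. In fact it is already visible in the leading eigenpair, with the error averaged over the data. The proof is in appendix G.

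**Proposition 7.** *Let $p$ be the standard normal density on the line, and let $k$ be gaussian. Let $(\lambda_1,\phi_1)$ and $(\tilde\lambda,\tilde\phi)$ be leading eigenpairs of $\mathcal K_\mu$ and $\mathcal K_{\nu_Z}$, normalized by $\mu(\phi_1^2)=\nu_Z(\tilde\phi^2)=1$. There is an $A<\infty$ such that, for large $m$ and every $Z$ with $|Z|\le m$,*

$$|\tilde\lambda-\lambda_1|+\|\tilde\phi-\phi_1\|_{L^2(\mu)}\ge m^{-A}.$$

## 6 Discussion

**6.1 Relationship with Other Quadrature Rules.** High-order rules are well known when the weights are free, even if they must be positive (Hayakawa, Oberhauser, & Lyons, 2022). On the line, the truncated trapezoidal rule with weights proportional to $p(z_j)$ is nearly optimal for gaussian integrals of every finite smoothness (Kazashi, Suzuki, & Goda, 2023). Zhang and Kwok use these weights in their opening example and then pass to cluster sizes. Proposition 1 shows that this step has a cost in dimension one that no placement of the landmarks can remove.

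Our fixed point argument follows an idea of Bondarenko, Radchenko, and Viazovska (2013), who used degree theory to construct spherical designs. Ehler, Etayo, Gariboldi, Gigante, and Peter (2021) extended it to prescribed unequal weights. In those works a node carries its weight with it, so moving it changes the quadrature to first order. Here the weights respond to the move and cancel that effect, by proposition 2. The remaining control acts through the positive semidefinite matrices $rr^T$, which is why a balanced field is needed.

For a uniform grid, the leading term of equation 4.1 is Sheppard's classical correction for grouped data. The second assertion of proposition 2 uses the exchange of derivatives familiar from proofs of Korn's inequality.

**6.2 Complexity and Limitations.** Once the landmarks are known, the method has its usual cost of $O(m^3+mn)$. Our landmarks depend on $p$, and for $d\ge2$ they come from an existence proof. We give no efficient procedure for finding them and report no experiments. The constants are not optimized and deteriorate with $d$.

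For the gaussian kernel, the exponent $c$ in proposition 1a is not sharp, but the form of the bound cannot be improved. An operator of rank $m$ has error at least $\lambda_{m+1}$, and $\lambda_{m+1}\ge e^{-Cm^{1/d}}$ when $p$ is gaussian.

## 7 Conclusion

For data with gaussian noise, cluster-size weights support convergence of arbitrarily high order exactly when the dimension is at least two. The familiar rate $m^{-2/d}$ is not a limit of the weighting scheme in any dimension, and on the line the true limit for Matérn kernels is order four. Two problems remain open: the exact exponent for the gaussian kernel on the line, and a clustering algorithm that produces balanced cluster shapes directly from data.

## Appendix A: Proof of Proposition 2

Taylor's formula at $x$ gives

$$f(z(x))-f(x)=-r\cdot\nabla f+\tfrac12r^T\nabla^2f\,r+O\Big(|r|^3\sup_{[x,z(x)]}|\nabla^3f|\Big).$$

The function $|r|^2$ is locally Lipschitz, grows quadratically, and has gradient $2r$ almost everywhere. Therefore

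$$-\int r\cdot\nabla f\,p=\frac12\int|r|^2\operatorname{div}(p\nabla f)=\frac12\int|r|^2(Lf)\,p,$$

which proves equation 4.1.

Now let $d\ge2$ and $M=M_f$. Given an index $l$, choose $i\ne l$. Then $\partial_lLf=\partial_lM_{ii}-\partial_iM_{il}$, so $|\nabla Lf|\le C|\nabla M|$. Differentiating $\nabla^2f=M-(Lf)I$ gives the second assertion. ∎

## Appendix B: Proof of Proposition 3

We seek $\Sigma=TA$, where $T$ is a positive function and

$$A=I-\frac{vv^T}{1+|v|^2}.$$

Put $B=A+(\operatorname{tr}A)I$ and $\beta=\operatorname{div}B-Av$. Equation 4.2 becomes $F=F(T)=B\nabla T+\beta T$.

Since $d\ge2$, we have $I\preceq B\preceq(d+1)I$. Moreover, $Bv=\zeta v$ for a scalar $\zeta(x)\ge1$. By equation 2.1, all derivatives of $A$ are $O(1/\langle x\rangle)$. Since $Av=v/(1+|v|^2)$, the same bound holds for $\beta$ and its derivatives.

It suffices to find a solution of $\mathcal PT=0$ with polynomial bounds, where

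$$\mathcal PT=p^{-1}\operatorname{div}(pF(T))=B:\nabla^2T+(\operatorname{div}B+\beta-\zeta v)\cdot\nabla T+(\operatorname{div}\beta-\beta\cdot v)T.$$

The last coefficient is bounded.

**Solutions on balls.** Let $\mathbf n=x/|x|$. On the ball $|x|\le t$, impose the boundary condition $F(T)\cdot\mathbf n=0$. We use the following form of the Krein–Rutman theorem (Amann, 1983). On a ball, a uniformly elliptic operator with smooth coefficients and a smooth oblique Robin boundary condition has a real eigenvalue whose eigenfunction is smooth and strictly positive up to the boundary.

Let $T_t$ be this eigenfunction, with $T_t(0)=1$. Integrating the eigenvalue equation against $p$ shows that the eigenvalue is zero. Thus $\mathcal PT_t=0$.

**Uniform bounds.** For $w_\pm=|x|^{\pm K}$, with $K\ge1$ and $|x|\ge1$,

$$\frac{\mathcal Pw_\pm}{w_\pm}=\mp K\zeta\frac{x\cdot v}{|x|^2}+O\Big(1+\frac{K^2}{|x|^2}\Big),\qquad F(w_\pm)\cdot\mathbf n=\frac{w_\pm}{|x|}\big(\pm K\,\mathbf n^TB\mathbf n+O(1)\big).$$

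We have $x\cdot v\ge c|x|^2$ for large $x$. Choose $K$ large and then $t_0$ large. For $|x|\ge t_0$ we obtain

$$\mathcal Pw_+<0<F(w_+)\cdot\mathbf n,\qquad\mathcal Pw_->0>F(w_-)\cdot\mathbf n.$$

For $t\ge t_0+1$, Harnack's inequality (Gilbarg & Trudinger, 2001) gives $c\le T_t\le C$ on $|x|\le t_0$, uniformly in $t$.

Let $q>0$ be the maximum of $T_t/w_+$ on $t_0\le|x|\le t$. Then $D=T_t-qw_+$ is nonpositive and vanishes at a maximizer. If the maximizer is interior, then $\mathcal PD\le0$ there, although $\mathcal PD=-q\mathcal Pw_+>0$. If it lies on $|x|=t$, then $\nabla D$ is a nonnegative multiple of $\mathbf n$ there. This gives $F(D)\cdot\mathbf n\ge0$, although $F(D)\cdot\mathbf n=-qF(w_+)\cdot\mathbf n<0$.

The maximum is therefore attained on $|x|=t_0$. With all signs reversed, the same holds for the minimum of $T_t/w_-$. Hence

$$c\langle x\rangle^{-K}\le T_t(x)\le C\langle x\rangle^K.$$

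**The limit.** By interior Schauder estimates, a subsequence converges as $t\to\infty$ to a smooth solution $T$ on $\mathbb R^d$ with the same bounds. After the ball of radius $1/\langle x\rangle$ about $x$ is rescaled to unit size, the equation has uniformly bounded smooth coefficients. The same estimates then give $|\nabla T|\le C\langle x\rangle^{K+1}$.

Finally, $A\succeq(1+|v|^2)^{-1}I$, so $\Sigma=TA$ has the stated bounds. The gaussian decay of $p$ justifies the integrations by parts, and $\Sigma$ is balanced. ∎

## Appendix C: Proof of Proposition 4

Until $a$ is fixed in step 4, all constants are independent of $a$. Since $R\ge2$, a factor $R^C$ can absorb constants.

**Step 1: Cluster shapes.** Each $S_{Q,j}$ lies between $I/2$ and $R^CI$. The Voronoi cells of its lattice are boxes of diameter at most $\ell=R^C\eta$, and the mean of $rr^T$ over such a box is $\eta^2S_{Q,j}$. Take $a$ large enough that $\ell\le\omega$.

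For $x\in Q_j$, the nearest lattice point is among those kept by algorithm 1, and projection onto $Q_j$ does not move it farther from $x$. Hence $|r|\le\ell$ on $\Omega$, and $|r(x)|\le\langle x\rangle$ everywhere.

Suppose that $x\in Q_j$ is farther than $\ell$ from $\partial Q_j$. The landmarks within distance $\ell$ of $x$ are then unmoved points of the lattice of $Q_j$, and they include the nearest one. So $r(x)$ is the residual for the full lattice. The lattice cells consisting of such points cover all but a fraction $C\ell/\delta$ of $Q_j$. Since $\ell^3/\delta\le R^C\theta\eta^2$,

$$\frac1{|Q|}\int_Qrr^Tdx=\frac{\eta^2}{J+1}\Big(\Sigma(x_Q)+\sum_ju_{Q,j}S_j\Big)+O(R^C\theta\eta^2).\tag{C.1}$$

**Step 2: The error for one function.** Fix $\|f\|_{\mathcal G}\le1$ and put

$$M=M_f,\qquad\mathcal N=\sum_W\mu(W)\|M\|_W,\qquad\mathcal I=\int_\Omega|M|\,p\,dx.$$

We have $|M|\le C\langle x\rangle$, so the complement of $\Omega$ contributes $O(e^{-cR^2})$ to both integrals in equation 4.1. By balance, we also have $\int_\Omega\Sigma:M\,p=O(e^{-cR^2})$.

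For $x\in W$, the segment $[x,z(x)]$ stays in cubes of the tiling that touch $W$, and their masses are comparable to $\mu(W)$. By the second assertion of proposition 2, the remainder in equation 4.1 over $\Omega$ is at most

$$C\ell^3\omega^{-1}\mathcal N\le R^C\theta\eta^2\mathcal N.$$

On $Q\subset W$, the oscillation of $pM$ is at most $C\theta p(x_Q)\|M\|_W$, because $|v|\le CR\le C/\omega$. The oscillation of $\Sigma$ on $Q$ is at most $R^C\theta$.

Now replace $pM$ by its value at $x_Q$, apply equation C.1, and compare the sum involving $\Sigma(x_Q)$ with $\int_\Omega\Sigma:M\,p$. Uniformly in $u$,

$$e_{Z(u)}(f)=\frac{\eta^2}{2(J+1)}\sum_{Q,j}|Q|\,p(x_Q)\,u_{Q,j}\,S_j:M(x_Q)+O\big(R^C\theta\eta^2\mathcal N+e^{-cR^2}\big).\tag{C.2}$$

**Step 3: Steering the error.** Let $\chi(t)=\max(-1,\min(t,1))$ and $\tau=e^{-R^2}$. Define

$$U_{Q,j}(f)=-\tfrac12\chi\big(S_j:M_f(x_Q)/\tau\big).$$

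This depends continuously on $f\in\mathcal G$. We have $t\chi(t/\tau)\ge|t|-\tau$. Since the $S_j$ form a basis, $\sum_j|S_j:M|\ge c|M|$. Using the oscillation bound for $pM$ once more, equation C.2 gives

$$e_{Z(U(f))}(f)\le\eta^2\big(-c\,\mathcal I+R^C\theta\mathcal N\big)+Ce^{-cR^2}.\tag{C.3}$$

**Step 4: Absorbing the remainder.** If $\Pi$ has degree at most $R^2$, Markov's inequality gives $\omega\sup_W|\nabla\Pi|\le CR^4\sup_W|\Pi|$. Therefore $|\Pi|$ is at least half its maximum on a fraction $cR^{-4d}$ of $W$, and

$$\|\Pi\|_W\le R^C|W|^{-1}\int_W|\Pi|.$$

Apply this to each $\Pi_W$, use the triangle inequality, and sum with weights $\mu(W)$. Since $p$ varies by a bounded factor on $W$, we get $\mathcal N\le R^C(\mathcal I+\rho)$.

Insert this in equation C.3, and fix $a$ so large that the resulting factor $R^C\theta$ is at most $\min(c,1)$. Then

$$e_{Z(U(f))}(f)\le\varepsilon:=\omega^2\rho+Ce^{-cR^2}\qquad\text{whenever }\|f\|_{\mathcal G}\le1.\tag{C.4}$$

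The number of landmarks is at most $C(R/\delta)^d\theta^{-d}\le R^C\omega^{-d}$.

**Step 5: One landmark set for all functions.** Let $k_{\mathcal G}$ be the kernel of $\mathcal G$, and let $z_u$ be the nearest-point map of $Z(u)$. The functional $e_{Z(u)}$ is represented in $\mathcal G$ by

$$G(u)=\int\big(k_{\mathcal G}(\cdot,z_u(x))-k_{\mathcal G}(\cdot,x)\big)p(x)\,dx.$$

The landmarks form a fixed finite list of points, each continuous in $u$. For a given $u$, almost every $x$ has a unique nearest point in the set $Z(u)$. For such $x$ we have $z_{u'}(x)\to z_u(x)$ as $u'\to u$, even if some entries of the list coincide. By dominated convergence, $G$ is continuous.

Put $f_u=G(u)/\max(\|G(u)\|_{\mathcal G},\varepsilon)$. By Brouwer's theorem, the map $u\mapsto U(f_u)$ has a fixed point in the parameter cube. If $\|G(u)\|_{\mathcal G}>\varepsilon$ at this point, then equation C.4 gives

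$$\|G(u)\|_{\mathcal G}=e_{Z(u)}(f_u)=e_{Z(U(f_u))}(f_u)\le\varepsilon,$$

a contradiction. Hence $\|G(u)\|_{\mathcal G}\le\varepsilon$. ∎

## Appendix D: Proof of Proposition 5

Call the interval between consecutive landmarks a *gap*. By Fubini's theorem, a gap with midpoint $\bar z$ and length $h$ contributes

$$\int_{-h/2}^{h/2}f'(\bar z+t)\Big(\int_{\bar z}^{\bar z+t}p(x)\,dx\Big)dt\tag{D.1}$$

to $\int(f(z(x))-f(x))p\,dx$.

Let $\eta$ be small and $R=4\sqrt{\log(1/\eta)}$, so that $p(z)\ge\eta^4$ implies $|z|\le R-1$. Start with a landmark at $0$. While the rightmost landmark $z$ satisfies $p(z)\ge C_0(\eta R)^4$, add a landmark at $z+h$, where

$$h\le1/R,\qquad h^4p(z+h/2)=\eta^4.$$

For a sufficiently large constant $C_0$, such an $h$ exists by the intermediate value theorem. Proceed in the same way to the left. Each gap carries at least $c\eta$ of the finite integral $\int p^{1/4}$, so there are at most $C/\eta$ landmarks.

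Put $w=f'\sqrt p$. On $[-R,R]$ we have $|p^{(j)}|\le CR^jp$ for $j\le3$, and $|w'''|\le CR^3\sqrt p$. By Taylor expansion, the integral D.1 equals

$$\frac{h^3}{12}\Big(f''p+\frac12f'p'\Big)(\bar z)+O\big(R^3h^5p(\bar z)\big)=\frac{\eta^2}{12}hw'(\bar z)+O(R^3\eta^4h).$$

Also, $hw'(\bar z)=w(\bar z+h/2)-w(\bar z-h/2)+O(R^3\eta^2h)$. The leading terms therefore telescope, and the errors sum to $O(R^4\eta^4)$.

At the two extreme landmarks, $p<C_0(\eta R)^4$. The telescoped sum is thus $O(R^2\eta^4)$. By equation 2.1, the mass beyond an extreme landmark $z$ is at most $Cp(z)=O(R^4\eta^4)$. Altogether $|e_Z(f)|\le CR^4\eta^4$, and we take $\eta=C/m$. ∎

## Appendix E: Proof of Proposition 6

Constants in this appendix may depend on $\gamma$. Write $p(x)=e^{-x^2/2+\psi(x)}$ with $|\psi'|\le\Lambda$. Put $K=2\Lambda$ and

$$f(x)=e^{x^2/4}\cosh Kx.$$

We first show that every gap overestimates the integral of this function.

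**Lemma 1.** *For this $f$, the contribution D.1 of every gap is nonnegative. For gaps inside a fixed bounded interval, it is at least $ch^3$.*

**Proof.** By reflection, assume $\bar z\ge0$. Write $f'=qe^{x^2/4}$, where $q=K\sinh Kx+\frac x2\cosh Kx$. Then $q'\ge\frac12$ and

$$q'-Kq=K^2e^{-Kx}+\tfrac12(\cosh Kx-Kxe^{-Kx})\ge0.$$

Hence $q'-\Lambda q\ge\frac14$ everywhere.

For $t>0$, set

$$A_+=e^{(\bar z+t)^2/4}\mu[\bar z,\bar z+t],\qquad A_-=e^{(\bar z-t)^2/4}\mu[\bar z-t,\bar z].$$

The contribution of the gap is $\int_0^{h/2}\big(q(\bar z+t)A_+-q(\bar z-t)A_-\big)dt$.

If $\psi$ were zero, completing the square would give

$$A_\pm=e^{-\bar z^2/4+t^2/8}\int_{-t/2}^{t/2}e^{-x^2/2}\cosh\big((\bar z\pm t/2)x\big)\,dx,$$

and so $A_+\ge A_-$. In general, $|\psi-\psi(\bar z)|\le\Lambda t$ on both intervals, so $A_+\ge e^{-2\Lambda t}A_-$. Since $q(\bar z+t)\ge0$, the integrand is at least

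$$A_-\big(e^{-2\Lambda t}q(\bar z+t)-q(\bar z-t)\big)=A_-\int_{\bar z-t}^{\bar z+t}e^{-\Lambda(x-\bar z+t)}(q'-\Lambda q)\,dx\ge\tfrac t2e^{-2\Lambda t}A_-.$$

On a bounded interval, $A_-\ge ct$. Both claims follow. ∎

Put $\kappa=2\gamma/(2\gamma+1)$, so that

$$g_y(x)p(x)=e^{-\kappa y^2/2}\,e^{-(\gamma+1/2)(x-\kappa y)^2+\psi(x)}.\tag{E.1}$$

For large $Y$, define

$$\varepsilon=\tfrac12\min_{|y|\le Y+1}\mu(g_y)=e^{-\kappa Y^2/2+O(Y)}.$$

Write $\nu=\nu_Z$, and suppose that

$$|e_Z(g_y)|\le\varepsilon\qquad\text{for all }|y|\le Y+1.\tag{E.2}$$

We will bound $Y$ in terms of $m$.

**Step 1: The landmarks reach the tails.** By equation E.2, $\frac12\mu(g_y)\le\nu(g_y)\le\frac32\mu(g_y)$ for $|y|\le Y+1$. For $|y|\le Y$, the function $\tilde g(x)=g_y(x)\cosh(2\gamma(x-\kappa y))$ is a positive combination of $g_{y-1}$ and $g_{y+1}$. Using equation E.1,

$$\nu(\tilde g)\le\tfrac32\mu(\tilde g)\le C\mu(g_y)\le2C\nu(g_y).$$

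Some landmark therefore lies within a bounded distance of $\kappa y$.

Choose landmarks $z_\pm=\pm\kappa Y+O(1)$, and let $\nu'$ be the restriction of $\nu$ to $[z_-,z_+]$. The gaps that meet $[-1,1]$ cover it, lie in a fixed bounded interval, and number at most $m$. Their cubed lengths sum to at least $cm^{-2}$. By lemma 1,

$$\nu'(f)\ge\int_{z_-}^{z_+}f(z(x))\,p\,dx\ge\int_{z_-}^{z_+}fp\,dx+cm^{-2}\ge\mu(f)+cm^{-2}-e^{-\kappa^2Y^2/4+O(Y)}.\tag{E.3}$$

**Step 2: The excess is visible to the functions $g_y$.** Let $\alpha=\gamma/(4\gamma+1)$. A gaussian integral gives $f=\int w(y)g_y\,dy$, where $w(y)=c\,e^{\alpha y^2}\cosh K'y$ and $K'=K(\gamma-\alpha)/\gamma$. Since $\nu'\le\nu$ and $w\ge0$, equation E.2 implies

$$\nu'(f)-\mu(f)\le\varepsilon\int_{-Y}^Yw\,dy+\int_{|y|>Y}w(y)\nu'(g_y)\,dy.\tag{E.4}$$

For $t>0$ and $x\le\kappa Y+C$,

$$\frac{w(Y+t)g_{Y+t}(x)}{w(Y)g_Y(x)}\le\exp\big(-(\gamma-\alpha)t^2-2(\gamma(1-\kappa)-\alpha)Yt+Ct\big).$$

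Here $\gamma(1-\kappa)=\gamma/(2\gamma+1)>\alpha$, so the integral of this ratio over $t>0$ is bounded. The part $y>Y$ of equation E.4 is thus at most $Cw(Y)\nu(g_Y)\le Cw(Y)\mu(g_Y)$. The part $y<-Y$ is treated in the same way.

The right side of equation E.4 is therefore at most $e^{-(\kappa/2-\alpha)Y^2+O(Y)}$, and

$$\frac\kappa2-\alpha=\frac{2\gamma^2}{(2\gamma+1)(4\gamma+1)}\ge\frac{\kappa^2}4.$$

**Step 3: Conclusion.** Equations E.3 and E.4 give $m^{-2}\le e^{-\kappa^2Y^2/4+O(Y)}$. This is false for $Y=\kappa^{-1}\sqrt{8\log m}+C_1$ with $C_1$ large. For that $Y$, equation E.2 must fail. Since $4/\kappa=4+2/\gamma$, the corresponding $\varepsilon$ is at least $m^{-4-2/\gamma}e^{-C\sqrt{\log m}}$. ∎

## Appendix F: Proof of Proposition 1

**Gaussian kernel, $d\ge2$.** If $\|f\|_{\mathcal G}\le1$, then $f$ is entire and $|f(x+i\xi)|\le e^{4b|\xi|^2}$. By equation 2.1, $M_f$ is holomorphic and bounded by $CR$ on a polydisc of fixed radius about each point of $\Omega$.

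Take $\omega=1/R$, and let $\Pi_W$ be the Taylor polynomial of degree $R^2$ at the center of $W$. For large $R$, Cauchy's estimates allow $\rho=e^{-R^2}$. Proposition 4 and equation 2.2 give error $Ce^{-cR^2}$ with $R^C$ landmarks. Now take the largest $R$ with $R^C\le m$.

**Matérn kernel, $d\ge2$.** If $\|f\|_{H^s}\le1$, then $\|M_f\|_{H^{s-2}(\Omega)}\le CR$. Since $s-2>1+d/2$, the Bramble–Hilbert lemma (Brenner & Scott, 2008, ch. 4) supplies polynomials of degree at most $s-3$ with

$$\|M_f-\Pi_W\|_W\le C\omega^{s-2-d/2}\|M_f\|_{H^{s-2}(W)}.$$

We have $\sum_W\mu(W)^2\le C\omega^d$, so the Cauchy–Schwarz inequality allows $\rho=CR\omega^{s-2}$. Take $R=\lceil\log(1/\omega)\rceil$. Proposition 4 gives error $CR\omega^s$ with $R^C\omega^{-d}$ landmarks, which is the upper bound.

The lower bound is the classical bump argument. Divide $[0,1]^d$ into between $2m$ and $Cm$ equal cubes. At least half of them have no landmark in their interior. In each of these, place a rescaled copy of a fixed nonnegative smooth bump with height $m^{-s/d}$. The sum $h_1$ has $\|h_1\|_{H^s}\le C$, vanishes on $Z$, and satisfies $\mu(h_1)\ge cm^{-s/d}$.

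Fix $h_2\in H^s$ equal to $1$ on $[0,1]^d$. For any measure $\nu$ supported on $Z$,

$$\langle h_1,(\mathcal K_\mu-\mathcal K_\nu)h_2\rangle_{\mathcal H}=\mu(h_1)\ge cm^{-s/d}.$$

**The line.** Rescale so that $\sigma=1$, which replaces $b$ by $b\sigma^2$. The upper bounds follow from proposition 5 and equation 2.2.

For the lower bounds, note that $g_y=h_y^2$ with $h_y(x)=e^{-\gamma(x-y)^2/2}$. By Fourier transformation, $\|h_y\|_{\mathcal H}$ does not depend on $y$. It is finite for every $\gamma$ in the Matérn case, and for $\gamma<4b\sigma^2$ in the gaussian case. For these $\gamma$, proposition 6 gives $\mathcal E_m\ge m^{-4-2/\gamma-o(1)}$. Let $\gamma\to\infty$ or $\gamma\uparrow4b\sigma^2$, respectively. ∎

## Appendix G: Proof of Proposition 7

The eigensystem of this example is explicit (Williams & Seeger, 2000). The eigenvalues $\lambda_i$ decay geometrically, and $\phi_1\propto e^{-\gamma_0x^2}$ with $\gamma_0>0$. The functions $\phi_i\sqrt p$ are rescaled orthonormal Hermite functions. These are uniformly bounded, so $|\phi_i(x)|\le Ce^{x^2/4}$ for all $i$.

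Suppose that the error in the proposition is less than $m^{-A}$, and write $h=\tilde\phi-\phi_1=\sum_ih_i\phi_i$. Since $\|\tilde\phi\|_{\mathcal H}^2=1/\tilde\lambda$, we have $\sum h_i^2/\lambda_i\le C$, and hence $|h|\le C$. We also have $\sum h_i^2\le m^{-2A}$. Two applications of the Cauchy–Schwarz inequality give

$$\sum|h_i|\le\Big(\sum h_i^2\lambda_i^{-1/2}\Big)^{1/2}\Big(\sum\lambda_i^{1/2}\Big)^{1/2}\le Cm^{-A/2}.$$

Thus $|h(x)|\le Cm^{-A/4}$ for $|x|\le\sqrt{A\log m}$.

The two eigenvalue equations give

$$e_Z\big(k(y,\cdot)\phi_1\big)=\tilde\lambda\tilde\phi(y)-\lambda_1\phi_1(y)-\nu_Z\big(k(y,\cdot)h\big).\tag{G.1}$$

Let $|y|\le\frac12\sqrt{A\log m}$. If $|x|>\sqrt{A\log m}$, then $k(y,x)\le m^{-bA/4}$. So the right side of equation G.1 is $O(m^{-cA})$, with $c=\min(1,b)/4$.

On the other hand, $k(y,\cdot)\phi_1$ is a fixed multiple of $e^{-b\gamma_0y^2/\gamma}g_{by/\gamma}$, where $\gamma=b+\gamma_0$. By proposition 6, the left side of equation G.1 has absolute value at least $m^{-C}$ for some $|y|\le C\sqrt{\log m}$, with $C$ independent of $A$. For large $A$ this is a contradiction. ∎
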